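# Linear Reconstruction of Nonlinear Networks via Koopman Analysis: Counting Measurements by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many measurements linear filters need in order to recover the state of a nonlinear network, to every order of accuracy, near a stable synchronous equilibrium. This number is the largest multiplicity in the Koopman mode expansion of the state. We consider $n$ identical scalar nodes with generic analytic dynamics, diffusively coupled over a strongly connected graph whose Laplacian is diagonalizable. If the nonzero Laplacian eigenvalues, listed with multiplicity, are linearly independent over $\mathbb Q$, one measurement suffices. Otherwise the number is exactly the number of node orbits of an explicit group, formed by the automorphisms that rescale every Koopman eigenfunction. In particular, a network whose automorphism group is nontrivial and has trivial center needs $n$ measurements. A directed ring needs $n/p$ when $n$ is a power of a prime $p$, and $n$ otherwise, although a single node makes it observable.

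**Keywords:** Nonlinear observability; Koopman modes; Symmetry; Sensor placement

## 1. Introduction

The Koopman approach to estimation expands the state of a nonlinear system in eigenfunctions, whose evolution is linear. The state can then be estimated by a linear filter acting on the measurements [5]. It is natural to ask how many sensors this linearity costs.

For a linear network, the minimum number of measurements is the largest geometric multiplicity of an eigenvalue [2], and graph symmetries are a known cause of unobservability [3]. Whalen et al. [4] found numerically that rotations and reflections affect nonlinear networks differently. Mesbahi, Bu and Mesbahi [1] related this difference to the *Koopman set*, a family of independent eigenfunctions in which the state is expanded. They call an eigenfunction *rotational* if the symmetry only rescales it. They observe that the other eigenfunctions produce repeated eigenvalues, and they propose the largest multiplicity in the Koopman set as the required number of measurements.

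Related work has clarified this picture. Salova et al. [8] decompose the Koopman operator of a symmetric system using representation theory. Mohet, Mauroy and Winkin [6] distinguish observability of the state from the stronger observability of the lifted system. Tang [7] gives Gramian and Lyapunov conditions for recovering the state through a linear readout. To our knowledge, the multiplicity singled out in [1] has not been determined for general nonlinear networks. The difficulty is that the Koopman set is usually infinite, and its eigenvalues are sums of Jacobian eigenvalues that can coincide in many ways.

In this paper we compute that multiplicity for the networks

$$\dot x=f(x)=-Lx+g(x),\qquad x\in\mathbb R^n, \tag{1}$$

near a stable equilibrium at the origin. Here $L$ is a diagonalizable Laplacian of a strongly connected graph, and a generic scalar analytic function $g$ acts at each node. We first show that the multiplicity is the number of measurements needed for linear reconstruction to every order.

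We then prove a dichotomy. If the nonzero eigenvalues of $L$, listed with multiplicity, satisfy no rational linear relation, the multiplicity is one. If they satisfy even one relation, it is the number of orbits of the group $\mathcal R$ of symmetries under which *every* eigenfunction is rotational. In the second case, a set of measured nodes suffices exactly when it meets each orbit. Thus one repeated eigenvalue, however localized its eigenvectors, can force a sensor at every node. Only the symmetries in $\mathcal R$ reduce this number.

The proof uses a standard expansion of the linearizing map, due to Écalle [9], and a rank argument in the style of Amitsur [10]. Its main step treats the exponents in $g$ as complex variables and takes iterated residues. This connects the Koopman modes to the relative entropy of the consensus dynamics, from which $\mathcal R$ can be recovered.

§2 fixes the setting, and §3 relates multiplicities to linear filters. §4 proves the main theorem. §5 contains examples, and §6 concludes the paper.

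## 2. Preliminaries

We write $\mathbb N$ for the positive integers, $\mathrm j=\sqrt{-1}$, and $\mathbf 1$ for the all-ones vector. Powers of a vector are taken entrywise.

### 2.1 Networks

Throughout, $L$ is the Laplacian of a strongly connected digraph with positive edge weights on $n\ge2$ nodes, with $L\mathbf 1=0$. We assume that $L$ is diagonalizable over $\mathbb C$, as it is for every undirected graph. An *automorphism* is a permutation matrix commuting with $L$, or equivalently with $f$.

Let $\Theta$ be the set of eigenvalues of $-L$, with spectral projections $E_\theta$. By the Perron–Frobenius theorem, $E_0=\mathbf 1\nu^\top$, where $\nu$ is positive and $\nu^\top\mathbf 1=1$. The nonzero elements of $\Theta$ have negative real parts.

Let $\Lambda\subset\mathbb C$ be the additive group generated by $\Theta$. The spectrum is *independent* if $\Lambda$ has rank $n-1$, and *dependent* otherwise. A repeated eigenvalue makes it dependent.

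A real analytic germ

$$g(u)=au+\sum_{k\ge2}g_ku^k$$

is *admissible* if $a<0$ and $a$ lies outside the countable set $\mathbb Q\Lambda$. We always assume that $g$ is admissible, and put $A=aI-L$.

### 2.2 Koopman modes

The eigenvalues of $A$ lie in the open left half-plane and are nonresonant. By Poincaré's theorem [11], there is a unique real analytic germ $\phi(\xi)=\xi+O(|\xi|^2)$ with

$$\phi'(\xi)A\xi=f(\phi(\xi)).$$

We use the familiar description of Koopman eigenfunctions through this map [12].

Let $D$ be the Lie derivative along $A\xi$. A monomial of degree $d$ in the eigen-coordinates of $L$ is an eigenfunction of $D$ with eigenvalue $\mu=ad+\beta$, where $\beta\in\Lambda$. By admissibility, $\mu$ determines its *degree* $d$ and its *weight* $\beta$. The analytic Koopman eigenfunctions at the origin are the functions $F\circ\phi^{-1}$, where $F$ is a nonzero polynomial with $DF=\mu F$.

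Grouping monomials gives $\phi=\sum_\mu\phi_\mu$. The flow $\Phi_t$ of (1) therefore satisfies

$$\Phi_t(\phi(\xi))=\sum_\mu e^{\mu t}\phi_\mu(\xi).$$

Define the *mode spaces* and their dimensions by

$$M_\mu=\operatorname{span}\{\phi_\mu(\xi):\xi\in\mathbb C^n\},\qquad r_\mu=\dim M_\mu,\qquad r^*=\max_\mu r_\mu .$$

The number $r_\mu$ is also the dimension of the span of the $n$ entries of $\phi_\mu$. It is thus the least number of eigenfunctions with eigenvalue $\mu$ needed to expand the state. In the terminology of [1], $r^*$ is the largest multiplicity in a minimal Koopman set.

## 3. Measures of Linear Reconstruction

Let $y=h(x)\in\mathbb R^q$ be a smooth measurement with $h(0)=0$, and fix $\tau>0$. A *linear filter* is an estimate

$$\hat x(x_0)=\int_{[0,\tau]}K(dt)\,h(\Phi_t(x_0)),$$

where $K$ is a finite measure with values in the real $n\times q$ matrices. This covers both integral kernels and finitely many samples.

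**Definition 1.** The state is *linearly reconstructible* from $h$ if, for every $k$, some linear filter satisfies $\hat x(x_0)-x_0=o(|x_0|^k)$ as $x_0\to0$.

**Lemma 1.**

(a) If a filter based on $q$ smooth measurements has error $o(|x_0|^k)$, then $q\ge r_\mu$ for every $\mu$ of degree at most $k$.

(b) The state is linearly reconstructible from $y=Cx$ if and only if $C$ is injective on every $M_\mu$.

(c) The least number of smooth measurements from which the state is linearly reconstructible is $r^*$.

**Proof.** Put $x_0=\phi(\xi)$, and write the Taylor series of $h\circ\phi$ as $\sum h_\mu$. The Taylor series of $\hat x\circ\phi$ is $\sum\hat K(\mu)h_\mu$, where $\hat K(\mu)=\int e^{\mu t}K(dt)$. The error is therefore $o(|x_0|^k)$ exactly when

$$\hat K(\mu)h_\mu=\phi_\mu\quad\text{for all }\mu\text{ of degree at most }k.$$

Since $\hat K(\mu)$ has rank at most $q$, this proves (a).

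For $h=Cx$, the condition says that $\hat K(\mu)C$ is the identity on $M_\mu$, which requires injectivity. Conversely, distinct exponentials are linearly independent on $[0,\tau]$. A complex kernel can thus interpolate left inverses of $C|_{M_\mu}$ at finitely many $\mu$, and its real part is the required filter. This proves (b).

Finally, the real $r^*\times n$ matrices that are not injective on a given $M_\mu$ form a proper algebraic set. There are countably many $\mu$, so (c) follows. ∎

Condition (b) is the modal rank test on which [1] is based. It is stronger than observability in the usual sense, as Example 2 will show.

## 4. Symmetries and Koopman Multiplicities

For a homomorphism $\chi:\Lambda\to\mathbb C^*$, put $T_\chi=\sum_\theta\chi(\theta)E_\theta$.

**Definition 2.** The *rotation group* $\mathcal R$ consists of the permutation matrices of the form $T_\chi$. Its joint eigenspaces in $\mathbb C^n$ are the *sectors*. The number of its orbits on the nodes is $N$.

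Equivalently, $P\in\mathcal R$ if $P$ is a permutation matrix acting on each eigenspace of $L$ as a scalar $c_\theta$, and

$$\prod_\theta c_\theta^{m_\theta}=1\quad\text{for every integer relation}\quad\sum_\theta m_\theta\theta=0. \tag{2}$$

The elements of $\mathcal R$ are polynomials in $L$, so $\mathcal R$ lies in the center of the automorphism group.

Each sector is a sum of eigenspaces of $L$. A vector in a sector is determined by its values at one node of each orbit. Hence sectors have dimension at most $N$, and the fixed space of $\mathcal R$ has dimension exactly $N$.

**Lemma 2.** An automorphism $P$ belongs to $\mathcal R$ if and only if $\psi\circ P$ is a multiple of $\psi$ for every analytic Koopman eigenfunction $\psi$ at the origin. Every mode space is contained in a sector.

**Proof.** By uniqueness, $\phi$ commutes with every automorphism. If $P=T_\chi\in\mathcal R$, composition with $P$ multiplies monomials of weight $\beta$ by $\chi(\beta)$. Every eigenfunction is therefore rescaled. Moreover, $P\phi_\mu=\phi_\mu\circ P=\chi(\beta)\phi_\mu$, which proves the last assertion.

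Conversely, suppose that $P$ rescales every eigenfunction. It then acts on each eigenspace of $D$ as a scalar $\chi(\mu)$. Taking products of eigenfunctions shows that $\chi(\mu+\mu')=\chi(\mu)\chi(\mu')$. Thus $\chi$ extends to a homomorphism on $\mathbb Za\oplus\Lambda$. On linear functions we obtain $E_\theta P=\chi(a+\theta)E_\theta$. Since $P\mathbf 1=\mathbf 1$, we have $\chi(a)=1$, and so $P=T_\chi$. ∎

It follows that $r^*\le N$. We will show that, for a dependent spectrum and generic $g$, every sector is itself a mode space.

### 4.1 Recovering the rotation group from entropy

Let $U=\{w\in\mathbb C^n:\nu^\top w=0\}$, and use the coordinates $\xi=z(\mathbf 1+w)$, with $z=\nu^\top\xi$ and $w\in U$. Let $\mathcal S_\beta$ be the space of polynomials on $U$ of weight $\beta$. It is finite-dimensional, because the nonzero elements of $\Theta$ have negative real parts. For a power series $F$ on $U$, let $[F]_\beta$ be its component in $\mathcal S_\beta$. The entries of $\phi_{ad+\beta}$ lie in $z^d\mathcal S_\beta$.

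Consider

$$H(w)=\sum_i\nu_i(1+w_i)\log(1+w_i),\qquad H_\eta=[H]_\eta,\qquad\Omega=\{\eta:H_\eta\ne0\}.$$

Note that $0\notin\Omega$.

**Lemma 3.**

(a) If the eigenspaces of $\theta$ and $\theta'$ lie in the same sector, then $\theta-\theta'$ belongs to the group generated by $\Omega$.

(b) Some $n-1$ of the polynomials $H_\eta$ are algebraically independent.

**Proof.** (a) Otherwise there is a homomorphism $\chi:\Lambda\to\mathbb C^*$ that is trivial on $\Omega$ and has $\chi(\theta)\ne\chi(\theta')$. The matrix $T=T_\chi$ fixes $\mathbf 1$, preserves $U$, and satisfies $H\circ T=H$.

For $k\ge2$, the homogeneous part of $H$ of degree $k$ is a nonzero multiple of $\sum_i\nu_iw_i^k$. Hence

$$\sum_i\nu_i(Tw)_i^k=\sum_i\nu_iw_i^k\qquad(w\in U,\ k\ge0),$$

the cases $k=0,1$ being immediate. Thus placing mass $\nu_i$ at $(Tw)_i$ gives the same measure on $\mathbb C$ as placing it at $w_i$. Since $T\mathbf 1=\mathbf 1$, this remains true with any $\xi\in\mathbb C^n$ in place of $w$.

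In particular, $T\xi$ is a rearrangement of $\xi$ whenever the entries of $\xi$ are distinct. As $\mathbb C^n$ is not a finite union of proper subspaces, $T$ is a permutation matrix. So $T\in\mathcal R$, and $T$ acts differently on the two eigenspaces. This is a contradiction.

(b) Otherwise, by the Jacobian criterion, there is a nonzero polynomial map $\zeta:U\to U$ with $H_\eta'(w)\zeta(w)=0$ for all $\eta$. Summing over $\eta$ and using $\nu^\top\zeta=0$ gives

$$\sum_i\nu_i\zeta_i(w)\log(1+w_i)=0$$

near the origin. Since $\nu$ is positive, the equations $w_i=-1$ define $n$ distinct affine hyperplanes in $U$. Analytic continuation around the $i$th hyperplane alone adds $2\pi\mathrm j\,\nu_i\zeta_i$ to the left side. Hence every $\zeta_i$ vanishes, a contradiction. ∎

For complex $\kappa$, define

$$Q_\kappa(w)=\sum_i\nu_i(1+w_i)^{\kappa+1},\qquad G_\eta=[Q_{-\eta/a}]_\eta .$$

We have $Q_\kappa=1+\kappa H+O(\kappa^2)$ coefficientwise. Consequently,

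$$G_0=1,\qquad -\frac a\eta\,G_\eta\longrightarrow H_\eta\quad\text{as }a\to-\infty\quad(\eta\in\Omega). \tag{3}$$

A *word* is a finite sequence $\boldsymbol\eta$ in $\Omega\cup\{0\}$. Its weight is the sum of its entries, and $G_{\boldsymbol\eta}=\prod_jG_{\eta_j}$. For a sector $V$, let $\Theta_V$ be the set of eigenvalues whose eigenspaces lie in $V$.

**Lemma 4.** Suppose that the spectrum is dependent, and let $V$ be a sector. There exist $\beta\in\Lambda$, $m\ge2$ and a negative $a\notin\mathbb Q\Lambda$ with the following property. For each $\theta\in\Theta_V$, there are $n$ words of length $m-1$ and weight $\beta-\theta$ whose polynomials $G_{\boldsymbol\eta}$ are linearly independent.

**Proof.** Let $\Sigma$ be the additive monoid generated by $\Omega$, and fix $\theta_0\in\Theta_V$. By Lemma 3(a), we can write $\theta-\theta_0=\sigma_\theta-\sigma'_\theta$ with $\sigma_\theta,\sigma'_\theta\in\Sigma$. Put $\beta_0=\theta_0+\sum_{\theta\in\Theta_V}\sigma_\theta$. Then $\beta_0-\theta\in\Sigma$ for every $\theta\in\Theta_V$. Hence some nonzero product $F_\theta$ of the $H_\eta$ has weight $\beta_0-\theta$.

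The weights of the $n-1$ polynomials in Lemma 3(b) satisfy a nontrivial integer relation, since $\Lambda$ has rank less than $n-1$. Two distinct monomials $F,\tilde F$ in these polynomials therefore have the same weight $\gamma$. Their ratio is nonconstant, so

$$F_\theta F^i\tilde F^{\,n-1-i},\qquad 0\le i\le n-1,$$

are linearly independent. They have weight $\beta-\theta$, where $\beta=\beta_0+(n-1)\gamma$.

By (3), independence persists when each $H_\eta$ is replaced by $G_\eta$, provided $|a|$ is large. Padding the words with zeros gives them a common positive length. ∎

### 4.2 Dependence of the modes on the node dynamics

In this subsection $a\notin\mathbb Q\Lambda$ is fixed, and the coefficients $g_k$ may be complex. The series $\phi$ is still determined by the conjugacy equation.

Let $\mathcal L_\kappa$ be the Lie derivative along the vector field $\xi^{\kappa+1}$. The chain rule gives $\mathcal L_\kappa(z^sF(w))=z^{s+\kappa}\,Y(\kappa,s)F$, where

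$$Y(\kappa,s)F=s\,Q_\kappa F+F'(w)\big((\mathbf 1+w)^{\kappa+1}-Q_\kappa\,(\mathbf 1+w)\big). \tag{4}$$

This operator on power series is defined for all complex $\kappa$ and $s$, and its coefficients are polynomials in them. Let $Y_\eta(\kappa,s)$ be its component that raises weight by $\eta$. The vector field in (4) vanishes at $w=0$, so none of these operators lowers the order of vanishing at the origin.

For sequences $(\kappa_j)$ and $(\eta_j)$, write $s_j=\kappa_1+\dots+\kappa_j$ and $\rho_j=\eta_1+\dots+\eta_j$. The next lemma is Écalle's expansion [9] in these coordinates.

**Lemma 5.** For $d\ge2$ and $\mu=ad+\beta$,

$$(\mu I-A)\phi_\mu=z^d\sum_{m\ge1}\ \sum_{\substack{\kappa\in\mathbb N^m\\ \kappa_1+\dots+\kappa_m=d-1}}g_{\kappa_1+1}\cdots g_{\kappa_m+1}\,b(\kappa), \tag{5}$$

where $b(\kappa)\in(\mathcal S_\beta)^n$ is given by

$$b(\kappa)=\sum_{\eta_1,\dots,\eta_{m-1}\in\Lambda}\frac{Y_{\eta_1}(\kappa_1,d-s_1)\cdots Y_{\eta_{m-1}}(\kappa_{m-1},d-s_{m-1})\big[(\mathbf 1+w)^{d-s_{m-1}}\big]_{\beta-\rho_{m-1}}}{(as_1+\rho_1)\cdots(as_{m-1}+\rho_{m-1})}. \tag{6}$$

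For fixed $\beta$ and $m$, the sum in (6) can be restricted to a finite set independent of $d$ and $\kappa$. Its numerators are polynomials in $(d,\kappa)$.

**Proof.** Let $\mathcal CF=F\circ\phi$. The conjugacy equation gives

$$D\mathcal C-\mathcal CD=\sum_{\kappa\ge1} g_{\kappa+1}\,\mathcal C\mathcal L_\kappa,\qquad (D-A)\phi=\sum_{\kappa\ge1} g_{\kappa+1}\,\mathcal C\,\xi^{\kappa+1}.$$

Let $\mathcal C_{s,\rho}$ be the component of $\mathcal C$ that raises degree by $s$ and weight by $\rho$. Let $\mathcal L_{\kappa,\eta}$ be the component of $\mathcal L_\kappa$ that raises weight by $\eta$. The degree-preserving part of $\mathcal C$ is the identity. For $s\ge1$, the first equation reads

$$(as+\rho)\,\mathcal C_{s,\rho}=\sum_{\kappa,\eta}g_{\kappa+1}\,\mathcal C_{s-\kappa,\rho-\eta}\,\mathcal L_{\kappa,\eta},$$

and $as+\rho\ne0$. Iterating this recursion and substituting in the second equation gives (5) and (6).

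The operators in (6) never lower the order of vanishing. At each stage, therefore, only monomials whose degree is at most the largest degree in $\mathcal S_\beta$ can contribute. This proves the final assertions. ∎

The following lemma isolates single terms of (6) at complex exponents, using only polynomial node dynamics.

**Lemma 6.** Fix $\beta\in\Lambda$ and $m\ge2$. For arbitrarily large integers $d$, there is a linear subspace $\mathcal B_d\subset(\mathcal S_\beta)^n$ with the following properties, where $\mu=ad+\beta$.

(a) For every $B\in\mathcal B_d$, some complex $g_2,\dots,g_d$ give $(\mu I-A)\phi_\mu=z^dB$.

(b) For all $\eta_1,\dots,\eta_{m-1}\in\Lambda$, the space $\mathcal B_d$ contains

$$Y_{\eta_1}\!\Big(-\frac{\eta_1}a,\,d+\frac{\rho_1}a\Big)\cdots Y_{\eta_{m-1}}\!\Big(-\frac{\eta_{m-1}}a,\,d+\frac{\rho_{m-1}}a\Big)\Big[(\mathbf 1+w)^{d+\rho_{m-1}/a}\Big]_{\beta-\rho_{m-1}}. \tag{7}$$

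**Proof.** On the complex hyperplane $\kappa_1+\dots+\kappa_m=d-1$, consider the symmetrization

$$\bar b(\kappa)=\sum_\sigma b(\kappa_{\sigma(1)},\dots,\kappa_{\sigma(m)}),$$

where $\sigma$ runs over all permutations. It has a common denominator whose factors have the form $a\kappa_{\mathcal I}+\rho$. Here $\rho\in\Lambda$ and $\kappa_{\mathcal I}=\sum_{i\in\mathcal I}\kappa_i$, with $\mathcal I$ a nonempty proper subset of $\{1,\dots,m\}$. This denominator does not vanish on $\mathbb N^m$. By Lemma 5, the numerator has degree at most some $e$ independent of $d$.

*Step 1: choosing the exponents.* Let $J$ be the dimension of the space of polynomials of degree at most $e$ on the hyperplane $\sum_i\delta_i=0$ in $\mathbb C^m$. Choose integer points $\delta^1,\dots,\delta^J$ in this hyperplane such that:

1. no nonzero polynomial in that space vanishes at all of them;
2. their $mJ$ entries are distinct;
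3. a sum of $m$ of these entries, with repetition allowed, is zero only if it consists of the $m$ entries of a single $\delta^l$.

Each requirement excludes a proper algebraic set. For the third, note that such a sum vanishes identically only if, for each $l$, it uses all entries of $\delta^l$ equally often. Integer points are Zariski dense, so the choice is possible.

For a large integer $\kappa_0$, put $d=m\kappa_0+1$ and $\kappa^l=\kappa_0\mathbf 1+\delta^l$. Any representation of $d-1$ as a sum of entries of the $\kappa^l$ has exactly $m$ terms. By the third requirement, it is a rearrangement of one $\kappa^l$.

Now set $g_{\kappa_1^l+1}=\epsilon_l$ and $g_{\kappa_i^l+1}=1$ for $i\ge2$, and set all other nonlinear coefficients to zero. Then (5) becomes

$$(\mu I-A)\phi_\mu=z^d\sum_l\epsilon_l\,\bar b(\kappa^l).$$

Thus (a) holds for $\mathcal B_d=\operatorname{span}\{\bar b(\kappa^l)\}$. By the first requirement, a linear functional that annihilates $\mathcal B_d$ annihilates the numerator of $\bar b$ identically. Hence $\mathcal B_d$ contains every value of $\bar b$.

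*Step 2: taking residues.* Use $s_1,\dots,s_{m-1}$ as coordinates, and fix $\eta_1,\dots,\eta_{m-1}$ as in (b). Successively for $j=1,\dots,m-1$, multiply by $as_j+\rho_j$ and let $s_j\to-\rho_j/a$, keeping the later coordinates generic.

We claim that each limit exists, and that a term survives step $j$ only if it meets two conditions. Its permutation fixes $1,\dots,j$, and its first $j$ summation indices are $\eta_1,\dots,\eta_j$. Such a term loses exactly its first $j$ denominator factors.

Assume the claim before step $j$. Every remaining factor $a\kappa_{\mathcal I}+\rho$ then has $\mathcal I\supsetneq\{1,\dots,j-1\}$. To vanish identically in the limit, it must be independent of $s_{j+1},\dots,s_{m-1}$. So $\mathcal I$ contains all or none of $j+1,\dots,m$, which leaves two cases.

- If $\mathcal I=\{1,\dots,m\}\setminus\{j\}$, the factor tends to $a(d-1)+\eta_j+\rho$. This is nonzero because $a\notin\mathbb Q\Lambda$.
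- If $\mathcal I=\{1,\dots,j\}$, the factor vanishes exactly when $\rho=\rho_j$. It occurs at most once in a term, and it occurs exactly when $\sigma(j)=j$.

This proves the claim. After the last step a single term remains, namely (7). Since $\mathcal B_d$ is a closed subspace, all these limits take values in it. ∎

### 4.3 The number of measurements

We need an elementary fact about spaces of matrices, in the form used in the study of locally linearly dependent operators [10].

**Lemma 7.** Let $\mathcal B$ be a linear space of linear maps between finite-dimensional complex spaces, with common domain $X$. If $\dim\{B(c):B\in\mathcal B\}\ge\dim X$ for every nonzero $c\in X$, then some $B\in\mathcal B$ is injective.

**Proof.** Let $B_0$ have maximal rank $r$, and suppose that $r<\dim X$. Choose a nonzero $c\in\ker B_0$, and $B_1\in\mathcal B$ with $B_1(c)\notin\operatorname{im}B_0$. Choose $c_1,\dots,c_r$ whose images under $B_0$ are independent. For small $\epsilon\ne0$, the image of $B_0+\epsilon B_1$ contains the $r+1$ independent vectors $(B_0+\epsilon B_1)(c_i)$ and $B_1(c)$. This contradicts maximality. ∎

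**Theorem 1.** Let $L$ be a diagonalizable Laplacian of a strongly connected digraph.

(a) If the spectrum is independent, then $r^*=1$ for every admissible $g$.

(b) If the spectrum is dependent, there are an integer $d_0$ and a nonzero real polynomial $\Delta(a,g_2,\dots,g_{d_0})$, both depending only on $L$, with the following property. For every admissible $g$ with $\Delta\ne0$, each sector equals $M_\mu$ for some $\mu$ of degree at most $d_0$. In particular,

$$r^*=N .$$

**Proof.** (a) The weight of a monomial determines the exponents of the eigen-coordinates with $\theta\ne0$, and its degree determines the remaining exponent. Each $\phi_\mu$ is therefore a constant vector times one monomial.

(b) Fix a sector $V$, and take $a$, $\beta$, $m$ and the words from Lemma 4. For one of the words attached to $\theta\in\Theta_V$, let

$$\mathcal Y_{\boldsymbol\eta,d}:\mathcal S_\theta\to\mathcal S_\beta$$

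be the product of operators in (7). By (4), as $d\to\infty$, the map $d^{-(m-1)}\mathcal Y_{\boldsymbol\eta,d}$ converges to multiplication by $G_{\boldsymbol\eta}$.

For every nonzero $F\in\mathcal S_\theta$, the $n$ products $G_{\boldsymbol\eta}F$ are linearly independent. The unit sphere of $\mathcal S_\theta$ is compact. Hence, for all large $d$, the $n$ polynomials $\mathcal Y_{\boldsymbol\eta,d}F$ are linearly independent for every $\theta\in\Theta_V$ and every nonzero $F\in\mathcal S_\theta$. Fix such a $d$ for which Lemma 6 holds, and put $\mu=ad+\beta$.

Let $E_V=\sum_{\theta\in\Theta_V}E_\theta$, and let $X$ be the space of row vectors $c$ with $cE_V=c$. Given a nonzero $c\in X$, choose $\theta\in\Theta_V$ with $cE_\theta\ne0$, and put

$$k=d+\frac{\beta-\theta}a\ne0,\qquad F=c\,\big[(\mathbf 1+w)^k\big]_\theta .$$

If $\theta=0$, then $F=c\mathbf 1\ne0$. If $\theta\ne0$, the linear part of $F$ is $k\,cE_\theta w\ne0$. So $F\neq0$ in both cases.

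By Lemma 6(b), the space $\{cB:B\in\mathcal B_d\}$ contains the $n$ independent polynomials $\mathcal Y_{\boldsymbol\eta,d}F$. Lemma 7 now gives $B\in\mathcal B_d$ for which $c\mapsto cB$ is injective on $X$. The matrix $\mu I-A$ is invertible and commutes with $E_V$. By Lemma 6(a), there are thus complex $g_2,\dots,g_d$ for which the coefficient matrix of $E_V\phi_{ad+\beta}$ has rank $\dim V$.

Keep $d$ and $\beta$ fixed, and now let $a,g_2,\dots,g_d$ vary. By Lemma 5, the entries of this matrix are polynomial in the $g_k$ and rational in $a$, with poles only in $\mathbb Q\Lambda$. One of its minors of order $\dim V$ is not identically zero. Let $\Delta_V$ be the numerator of that minor.

For admissible $g$ with $\Delta_V\ne0$, we have $E_VM_{ad+\beta}=V$. By Lemma 2, the space $M_{ad+\beta}$ lies in a single sector, so it equals $V$. Finally, take $\Delta=\prod_V|\Delta_V|^2$, which is a nonzero real polynomial in the real coefficients, and let $d_0$ be the largest $d$ used. ∎

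We call an admissible $g$ *generic* if $\Delta\neq0$; for an independent spectrum no condition is needed. Almost every polynomial of any fixed degree at least $d_0$, with $g(0)=0$ and $g'(0)<0$, is generic.

**Corollary 1.** Suppose that the spectrum is dependent and $g$ is generic.

(a) The state is linearly reconstructible from $y=Cx$ if and only if no common eigenvector of $\mathcal R$ lies in $\ker C$.

(b) It is linearly reconstructible from the states of a set of nodes if and only if that set meets every orbit of $\mathcal R$.

(c) With fewer than $N$ smooth measurements, linear or nonlinear, no linear filter on any finite horizon has error $o(|x_0|^{d_0})$.

**Proof.** Parts (a) and (c) follow from Theorem 1 and Lemmas 1 and 2. A set meeting every orbit determines each vector in each sector. If it misses an orbit, the indicator vector of that orbit is fixed by $\mathcal R$ and is not seen. This proves (b). ∎

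Part (a) is the Hautus test [2] with the Laplacian replaced by its rotation group.

**Corollary 2.** Let $g$ be generic.

(a) If the automorphism group is nonabelian, then $r^*=N$, and $N$ is at least the number of orbits of its center. If the group is nontrivial with trivial center, then $r^*=n$.

(b) If the graph is undirected with rational weights, $n\ge3$, and there is a nontrivial automorphism, then $r^*=N$.

**Proof.** (a) If all eigenvalues of $L$ were simple, the automorphisms would be simultaneously diagonalizable and would commute. The spectrum is therefore dependent. The claims follow because $\mathcal R$ is central.

(b) Suppose that the spectrum is independent. Then $U$ has no nonzero proper $L$-invariant subspace defined over $\mathbb Q$. Indeed, the traces of $L$ on such a subspace and on its orthogonal complement in $U$ would be positive rationals, giving a relation among the eigenvalues.

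A nontrivial automorphism therefore fixes no nonzero vector of $U$, so it is an $n$-cycle. After relabeling, $L$ is a symmetric circulant matrix. Such a matrix has a repeated eigenvalue when $n\ge3$, a contradiction. ∎

## 5. Illustrative examples

Except in the explicit computations of Example 1, $g$ is generic. All edge weights are one.

*Example 1 (three nodes).* On the undirected triangle, take $\mu=2a-6$. Then

$$\phi_\mu=g_2(\mu I-A)^{-1}(E_{-3}\xi)^2 .$$

The entries of $E_{-3}\xi$ are three pairwise nonproportional linear forms in two variables, so their squares are independent. Hence $r^*=3$ whenever $g_2\ne0$, while the linear network needs two measurements.

On the path with three nodes, $-L$ has simple eigenvalues $0,-1,-3$. Their eigenvectors are $\mathbf 1$, $(1,0,-1)^\top$ and $(1,-2,1)^\top$. The flip acts on them by $1,-1,1$, which violates (2) for the relation $3\cdot(-1)-(-3)=0$. Thus $\mathcal R$ is trivial and $r^*=3$, while the linear network needs one measurement.

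This can be checked directly for $g(u)=au+u^6$. In eigen-coordinates $z_0,z_1,z_2$, the monomials $z_1^6$, $z_0^2z_1^3z_2$ and $z_0^4z_2^2$ all have eigenvalue $6a-6$. Their coefficients in $\xi^6$ are nonzero multiples of $(1,0,1)^\top$, $(1,0,-1)^\top$ and $(1,4,1)^\top$, which are independent.

*Example 2 (directed rings).* Let $\dot x_i=x_{i-1}-x_i+g(x_i)$, with indices modulo $n\ge3$. The automorphisms are the powers of the cyclic shift $P$. With $\omega=e^{2\pi\mathrm j/n}$, the eigenvalues are $\theta_k=\omega^k-1$, and $P$ acts on the $k$th eigenspace by $\omega^k$. We claim that

$$r^*=\begin{cases}n/p,&\text{if $n$ is a power of a prime $p$},\\ n,&\text{otherwise.}\end{cases}$$

If $n$ is prime, the spectrum is independent and $r^*=1$. Suppose that $n$ is composite. Each prime $p\mid n$ gives the nontrivial relation

$$\sum_{l=0}^{p-1}\big(\theta_{1+ln/p}-\theta_{ln/p}\big)=0 .$$

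By (2), $P^i\in\mathcal R$ requires $\omega^{ip}=1$. If two distinct primes divide $n$, then $\mathcal R$ is trivial.

Now let $n$ be a power of $p$, and take any relation $\sum m_k\theta_k=0$. Since $\theta_0=0$, we may adjust $m_0$ so that $\sum m_k=0$. Then $\sum m_k\omega^k=0$, and the form of the cyclotomic polynomial shows that $m_k$ has period $n/p$. Hence

$$\sum_{k=0}^{n-1}km_k=p\sum_{k=0}^{n/p-1}km_k .$$

Condition (2) thus holds whenever $\omega^{ip}=1$. So $\mathcal R$ has order $p$ and acts freely, which proves the claim.

Every directed ring is nevertheless observable from $x_1$, because $x_{i-1}=\dot x_i+x_i-g(x_i)$. The ring of six nodes has $r^*=6$ and is observable from one sensor. Contrary to [1, Theorem 1 and Corollary 1], the multiplicity bound is therefore not necessary for observability in the usual sense. It is necessary for linear reconstruction, by Lemma 1.

*Example 3 (undirected rings).* When $L$ is symmetric, (2) and Kronecker's approximation theorem identify $\mathcal R$ with the permutation matrices in the closure of $\{e^{\mathrm jtL}:t\in\mathbb R\}$. This connects sensor placement with state transfer in quantum walks.

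On a ring with $n\ge3$, the only possible nontrivial central automorphism is the half-turn. Pal and Bhattacharjya [13, Lemma 2.1 and Theorem 2.7] show that $e^{\mathrm jtL}$ carries a node arbitrarily close to its antipode, up to a phase, exactly when $n$ is a power of two. The phase must be $1$, since $\mathbf 1^\top e^{\mathrm jtL}=\mathbf 1^\top$. As $e^{\mathrm jtL}$ is circulant, this is equivalent to the half-turn belonging to $\mathcal R$. The spectrum has a repeated eigenvalue, so

$$r^*=\begin{cases}n/2,&\text{if $n$ is a power of two},\\ n,&\text{otherwise.}\end{cases}$$

A linear ring needs two measurements for every $n\geq3$. A generic nonlinear ring needs four when $n=8$, and nine when $n=9$.

## 6. Concluding Remarks

We have determined the largest multiplicity in the Koopman set for generic scalar diffusive networks at a stable synchronous equilibrium, assuming strong connectivity and a diagonalizable Laplacian. It is one for an independent spectrum, and otherwise it is the number of orbits of the rotation group. In both cases it equals the number of measurements that linear filters need to reach every order of accuracy.

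The result concerns the order of the error at the equilibrium, and does not address uniform approximation on a fixed neighborhood. We have not bounded the degree $d_0$ in terms of $n$. The lower bound also does not apply to a prescribed low-degree nonlinearity unless $\Delta\ne0$ is verified. These questions, and the extension to vector-valued oscillators near a limit cycle, remain open.
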